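# NORMALIZATION AND THE NUMBER OF INNER SWEEPS IN INEXACT INVERSE ITERATION FOR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask how many inner sweeps the warm-started inexact inverse iteration of Golub and Ye needs for $Ax=\lambda Bx$, when $A$ is an irreducible nonsingular M-matrix of order $n$ and $B$ is positive diagonal. Suppose that the iterates are normalized in a $p$-norm, and that one Jacobi or Gauss–Seidel sweep contracts by a fixed factor $\iota<1$ in the maximum norm weighted by the eigenvector. We show that the worst-case number of sweeps needed for local stability is $\log_{1/\iota}n+O(1)$, however small the spectral gap. For symmetric $A$ with $B=I$ and $\max a_{ii}\le n\lambda_1$, it is $(\frac12+o(1))\log_{1/\iota}\ln n$ for every $p\ne2$, whereas for $p=2$ one sweep gives convergence from every positive starting vector. For an arbitrary inner solver, we give a safe relative residual tolerance, in the weighted norm, that depends only on $n$ and on the componentwise quality of the starting vector.

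*AMS subject classification:* 65F15, 65F10.

*Key words:* Inverse iteration, inner-outer iterations, M-matrices, normalization.

## 1 Introduction.

When a matrix is too large to factorize, the linear systems of inverse iteration are solved by an inner iteration. Golub and Ye [7] start each inner solve from the previous unnormalized solution, and they normalize by the largest entry. For geometrically decreasing thresholds they determine the outer convergence rate. They also observe that the number of Gauss–Seidel sweeps per outer step becomes nearly constant on a convection–diffusion matrix, and that convergence can persist when the threshold does not decrease at all.

That test matrix is an M-matrix, and running a fixed number of sweeps on such matrices is an old practice in reactor calculations [16]. For linear systems, two-stage iterations built from regular splittings converge with any number of inner sweeps [11]. It is natural to ask whether the same holds for the eigenvalue problem and, if not, how many sweeps are needed.

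Earlier work does not settle this. The thresholds in [6, 7, 10, 13] depend on the spectral gap and, for nonsymmetric problems, on the conditioning of the eigenvectors. For symmetric positive definite problems, any inner contraction in the energy norm suffices if the iterate is rescaled by its Rayleigh quotient and the start is good enough [9]; see also [1]. The inexact Noda iteration [8] converges globally for M-matrices, but it moves the shift towards the eigenvalue, so its inner systems become nearly singular.

We show that no number of sweeps suffices for all orders $n$. The cause is the normalization, which is irrelevant for exact solves but feeds back into the iteration through the warm start. Let $B$ be positive diagonal, let the normalization be a $p$-norm, and let $\iota$ bound the contraction of one sweep in the eigenvector-weighted maximum norm. We prove the following.

- The worst-case number of Jacobi or Gauss–Seidel sweeps for local stability is $\log_{1/\iota}n+O(1)$.
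- For symmetric $A$ with $B=I$ and $\max a_{ii}\le n\lambda_1$, it is $(\frac12+o(1))\log_{1/\iota}\ln n$ when $p\ne2$. When $p=2$, one sweep gives convergence from every positive start.
- If the entries of the normalized start, divided by those of the eigenvector, vary by a factor at most $R$, then any inner solver with weighted relative residual at most $c/(R^2n^4)$ gives convergence. So does the tolerance $c/\big(R^2n\ln(n/(1-\rho))\big)$, where $\rho$ is the rate of the exact iteration, while a tolerance of order $1/n$ can fail.

The last statement supplies, for M-matrices, an explicit range for the relative residual criterion, which was left open in [7]. To our knowledge these are the first guarantees for this iteration on nonsymmetric problems that involve neither the gap nor the condition number of the eigenvector basis.

Section 2 contains the convergence theorems and Section 3 the matching lower bounds. Two explicit examples follow in Section 4, and Section 5 lists what remains open.

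## 2 Inexact inverse iteration for M-matrices.

Throughout, $A$ is an irreducible nonsingular M-matrix of order $n\ge2$, and $B$ is diagonal with positive diagonal entries. Order the eigenvalues of $Ax=\lambda Bx$ by increasing modulus. Since $A^{-1}B>0$, the eigenvalue $\lambda_1$ is positive, $\rho=|\lambda_1/\lambda_2|<1$, and $\lambda_1$ has an eigenvector $v>0$. Fix $1\le p\le\infty$ and let $\|v\|_p=1$.

**Inexact Inverse Iteration:**

> Choose $x_0>0$ and put $y_0=0$. For $k=0,1,\dots$
> 1. form $r_k=Bx_k-Ay_k$;
> 2. find an approximate solution $d_k$ of $Ad=r_k$, with residual $q_k=Ad_k-r_k$;
> 3. put $y_{k+1}=y_k+d_k$, $\ \sigma_{k+1}=\|y_{k+1}\|_p$, $\ x_{k+1}=y_{k+1}/\sigma_{k+1}$.

For positive iterates and $p=\infty$ this is the algorithm of [7]. With $\|y\|_v=\max_j|y_j|/v_j$, we consider two accuracy conditions:

$$\|B^{-1}q_k\|_v\le\epsilon\|B^{-1}r_k\|_v,\tag{2.1}$$

$$\|A^{-1}q_k\|_v\le\epsilon\|A^{-1}r_k\|_v.\tag{2.2}$$

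The criterion $\|q_k\|_\infty<\epsilon'\|r_k\|_\infty$ of [7] implies (2.1) with $\epsilon=\epsilon'\max_j(Bv)_j/\min_j(Bv)_j$.

Let $A=M-N$ be a regular splitting, that is, $M^{-1}\ge0$ and $N\ge0$. Put $G=M^{-1}N$, and let $\iota<1$ satisfy

$$Gv\le\iota v.\tag{2.3}$$

Such an $\iota$ exists because $Gv=v-\lambda_1M^{-1}Bv$. For Jacobi and Gauss–Seidel we have $M^{-1}\ge D^{-1}$, where $D$ is the diagonal of $A$. One may then take $\iota=1-1/\kappa$, with $\kappa=\max_j a_{jj}/(\lambda_1b_{jj})$.

If $d_k$ is computed by $m$ sweeps from zero, then

$$y_{k+1}=Hy_k+KBx_k,\qquad H=G^m,\qquad K=(I-H)A^{-1}=\sum_{j<m}G^jM^{-1}\ge0.$$

The iterates are positive, and (2.2) holds with $\epsilon=\iota^m$.

The proofs use a *reduced form*. With $V=\operatorname{diag}(v)$, replace $A$ by $\lambda_1^{-1}V^{-1}B^{-1}AV$, treat $M$ and $N$ likewise, and replace $x,y$ by $V^{-1}x,\ \lambda_1V^{-1}y$. Then $B=I$, $\lambda_1=1$, the eigenvector is the vector of ones $\mathbf 1$, and

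$$A=I+L,\qquad L\mathbf 1=0,\qquad L_{jk}\le0\quad(j\ne k).$$

The matrix $S=A^{-1}$ is stochastic. The weighted norm becomes the maximum norm, written $\|\cdot\|$. The normalization becomes $\sigma(y)=\|Vy\|_p$, which is monotone on positive vectors and satisfies $\sigma(\mathbf 1)=1$.

With $m$ sweeps, the outer step is $y\mapsto Hy+Ky/\sigma(y)$, with fixed point $\mathbf 1$. In statements about stability with $p=\infty$ we assume, as in [7, Theorem 3.1], that $v$ has a unique largest entry $v_j$. The gradient $\ell$ of $\sigma$ at $\mathbf 1$ is a probability vector. It is $(v_1^p,\dots,v_n^p)^T$ for finite $p$ and $e_j$ for $p=\infty$. The Jacobian at the fixed point is

$$J=H+(I-H)J_0=P-(\mathbf 1-h)\ell^T,\tag{2.4}$$

where $J_0=S-\mathbf 1\ell^T$, $\ h=H\mathbf 1$, and $P=H+K$ is stochastic.

We call the iteration *stable* if the spectral radius of $J$ is less than 1. It then converges linearly once $y_k$ is near the fixed point. We call it *unstable* if the spectral radius exceeds 1.

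REMARK 2.1. The eigenvalues of $J_0$ are $0$ and $\lambda_1/\lambda_j$ for $j\geq2$, whatever $\ell$ is. Since $P$ is stochastic, instability of $J$ can only come from the rank-one term in (2.4), that is, from the normalization.

### 2.1 Convergence analysis.

Put $T(s)=s(sI+L)^{-1}$. Dmitriev and Dynkin [4] confined the eigenvalues of $L$ to a sector by considering the polygon spanned by the entries of an eigenvector. We use their polygon to bound the resolvent.

LEMMA 2.1. *For $\operatorname{Re}s\ge0$, $s\neq0$, we have $\|T(s)\|\le C_n:=n/\pi+2\pi$.*

PROOF. The function $T$ has a removable singularity at $0$, is analytic in the closed right half-plane, and is bounded at infinity. By the maximum principle and conjugation, we may assume $s=i\omega$ with $\omega>0$. Let $\|f\|\le1$ and $u=T(s)f$, so that $iu+Lu/\omega=if$. Define

$$\varphi(\theta)=\max_j\operatorname{Re}(e^{-i\theta}u_j).$$

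The circle splits into at most $n$ arcs, on each of which one index $j$ attains the maximum. On such an arc $\varphi''=-\varphi$ and $\operatorname{Re}(e^{-i\theta}(Lu)_j)\ge0$. Hence

$$\varphi'(\theta)=-\operatorname{Re}(ie^{-i\theta}u_j)\ge-1.$$

Since $\varphi$ is periodic with maximum $\|u\|$, it follows that $\varphi\ge b:=\|u\|-2\pi$ everywhere.

Suppose $b>0$. On an arc $[\theta_1,\theta_2]$,

$$\varphi'(\theta)=\varphi'(\theta_2-)+\int_\theta^{\theta_2}\varphi\ \ge\ -1+b(\theta_2-\theta).$$

Integrate over all arcs. Their squared lengths sum to at least $4\pi^2/n$, so $0\ge-2\pi+2\pi^2b/n$. Thus $b\le n/\pi$. □

The term $n/\pi$ is sharp. If $I-L$ is a cyclic permutation, the eigenvalue $1-e^{2\pi i/n}$ gives $\sup\|T(s)\|\ge1/\sin(\pi/n)$.

Next we bound

$$\Lambda=\sum_{k\ge0}\|S^k(I-S)\|.$$

The sum of the matrices is a nonzero projector, so $\Lambda\ge1$. We shall use three published facts.

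- Hardy's inequality [5]: if $F=\sum F_kw^k$ is analytic in the closed unit disc, then $\sum_{k\ge1}|F_k|\le\frac12\int_{|w|=1}|F'|\,|dw|$.
- Spijker's lemma [14]: if $F$ is rational of degree at most $n$, this integral is at most $2\pi n\max_{|w|=1}|F|$.
- Yao's theorem [17]: if $f$ is the density of the absorption time of a continuous-time Markov chain with $n$ transient states, then $f(t)/t^{n-1}$ is nonincreasing.

The first estimate below is in the spirit of [3], and the use of a Blaschke product is in the spirit of [15].

LEMMA 2.2. *We have $\Lambda\le n^3(n+24)$. Also $\Lambda\le Cn\ln\big(n/(1-\rho)\big)$ for an absolute constant $C$.*

PROOF. The generating function is

$$\sum_{k\ge0}w^kS^k(I-S)=(I-S)(I-wS)^{-1}=I-T(1-w).$$

Each entry $F$ is rational of degree at most $n$ and analytic for $|w|<1/\rho$. By Lemma 2.1, $|F|\le1+C_n$ on the unit circle. Therefore $\sum_{k\ge1}|F_k|\le\pi n(1+C_n)\le n(n+23)$. Summing over the entries and adding $\|I-S\|\le2$ proves the first bound.

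For the second, apply Yao's theorem to $f(t)=\eta\,e_j^Te^{-t(L+\eta e_ke_k^T)}e_k$, divide by $\eta$, and let $\eta\downarrow0$. This gives $-Le^{-tL}\le(n-1)t^{-1}e^{-tL}$ entrywise. The rows of $Le^{-tL}$ sum to zero, so $\|Le^{-tL}\|\le2(n-1)/t$. For $k\ge1$ we obtain

$$\|S^k(I-S)\|=\Big\|\int_0^\infty Le^{-tL}\,\frac{t^ke^{-t}}{k!}\,dt\Big\|\le\frac{2n}{k}.\tag{2.5}$$

Now let $a_2,\dots,a_n$ be the eigenvalues of $S$ other than 1. The function $F(w)\prod_j(1-a_jw)/(w-\bar a_j)$ is analytic and bounded for $|w|\ge1$, hence bounded there by $1+C_n$. Put $\eta=(1-\rho)/(4n)$. On the circle $|w|=1+\eta$,

$$\Big|\frac{w-\bar a_j}{1-a_jw}\Big|\le\frac{|w|-|a_j|}{1-|a_j||w|}\le\frac{4n+1}{4n-1},$$

so $|F|\le2(1+C_n)$ there. Cauchy's estimate gives $\|S^k(I-S)\|\le2n(1+C_n)(1+\eta)^{-k}$. Thus the terms with $k>\eta^{-2}$ contribute $O(1)$ to $\Lambda$, and (2.5) bounds the others. □

THEOREM 2.3. *Let $x_0>0$, $\|x_0\|_p=1$, and let $R$ be the ratio of the largest to the smallest entry of $V^{-1}x_0$. Suppose that (2.1) holds for all $k$, or that (2.2) holds for all $k$, with*

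$$\epsilon\le\frac1{70R^2\Lambda}.$$

*Then the iterates are positive, and $x_k\to v$ and $1/\sigma_k\to\lambda_1$ linearly.*

PROOF. In reduced form, $x_0$ and $Sx_0$ have entries in $[a,Ra]$, where $a=\min_j(x_0)_j\le1$. Under (2.2), $\|y_1-Sx_0\|\le\epsilon Ra$ and

$$\|y_{k+1}-Sy_k/\sigma(y_k)\|\le\epsilon\|y_k-Sy_k/\sigma(y_k)\|,\qquad k\ge1.$$

Under (2.1), the vectors $Ay_k$ satisfy the same relations, with $x_0$ in place of $Sx_0$ and $\sigma(S\,\cdot)$ in place of $\sigma$. We use only that $\sigma$ is monotone and homogeneous with $\sigma(\mathbf 1)=1$, so it suffices to treat (2.2).

Put $\tilde y_k=\sigma_1\cdots\sigma_{k-1}y_k$. Then

$$\tilde y_{k+1}=S\tilde y_k+\xi_k,\qquad\|\xi_k\|\le\epsilon\|S\tilde y_k-\sigma_k\tilde y_k\|,$$

and $\sigma_k=\sigma(\tilde y_k)/\sigma(\tilde y_{k-1})$ for $k\ge2$. We show by induction that all entries of $\tilde y_k$ lie in $[a/2,2Ra]$. This holds for $k=1$; assume it for $k\le k_0$.

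Write $f_k=\|(I-S)\tilde y_k\|$ and $X=\sum_{k=1}^{k_0}\|\xi_k\|$. By monotonicity, $|\sigma_k-1|\le2\|\tilde y_k-\tilde y_{k-1}\|/a$ for $2\le k\le k_0$. Also $|\sigma_1-1|\le2R$. Hence

$$\|\xi_1\|\le\epsilon(f_1+4R^2a),\qquad\|\xi_k\|\le\epsilon\big(f_k+4R(f_{k-1}+\|\xi_{k-1}\|)\big).\tag{2.6}$$

Solving the recurrence for $\tilde y_k$ gives $\sum_{k\le k_0}f_k\le\Lambda(2Ra+X)$. Summing (2.6), we find

$$X\le\epsilon R^2\Lambda(14a+9X),$$

so $X<a/4$. Since $S$ is stochastic, $\tilde y_{k_0+1}$ lies within $a/4+a/70$ of $S^{k_0+1}x_0$. This completes the induction.

Now repeat the summation with weights $\gamma^{-k}$, where $\rho<\gamma<1$. As $\gamma\to1$, the series $\sum\gamma^{-k}\|S^k(I-S)\|$ tends to $\Lambda$. So for $\gamma$ near 1, the coefficient of the weighted $X$ on the right stays below 1, and $\sum\gamma^{-k}(f_k+\|\xi_k\|)<\infty$. Thus $\tilde y_k$ converges linearly to a positive fixed vector of $S$, which is a multiple of $\mathbf 1$. □

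In particular, $\log_{1/\iota}(n^4R^2)+O(1)$ sweeps per step always suffice, and their number may vary from step to step. For local stability we can do better. The symmetric case needs an estimate of Liskevich and Perelmuter [12], whose short proof we include. For a positive probability vector $\mu$, write $\|u\|_{\nu,\mu}=(\sum_j\mu_j|u_j|^\nu)^{1/\nu}$.

LEMMA 2.4. *If $\mu_jL_{jk}=\mu_kL_{kj}$ for all $j,k$, and $\nu\ge4$, then $\|T(s)\|_{\nu,\mu}\le\sqrt{\nu/3}$ for $\operatorname{Re}s\ge0$, $s\ne0$.*

PROOF. Let $\psi(a)=|a|^{\nu-2}a$ for complex $a$. The derivative of $\psi$ at $a$ in the direction $b$, conjugated and multiplied by $b$, has the form

$$|a|^{\nu-2}|b|^2\big(\tfrac\nu2+(\tfrac\nu2-1)e^{i\vartheta}\big).$$

It therefore lies in the convex sector $\Sigma=\{|\arg z|\le\arcsin(1-2/\nu)\}$. Integrating along segments shows that

$$\zeta:=\sum_j\mu_j(Lu)_j\overline{\psi(u_j)}=\frac12\sum_{j\ne k}\mu_j|L_{jk}|(u_j-u_k)\overline{(\psi(u_j)-\psi(u_k))}\in\Sigma.$$

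If $\|u\|_{\nu,\mu}=1$, Hölder's inequality gives $\|(sI+L)u\|_{\nu,\mu}\ge|s+\zeta|\ge2|s|\sqrt{\nu-1}/\nu$. Finally, $\nu/(2\sqrt{\nu-1})\le\sqrt{\nu/3}$. □

THEOREM 2.5. *Let each outer step use $m$ sweeps of a regular splitting satisfying (2.3).*

*(a) The iteration is stable if $\iota^m\le1/(n+16)$.*

*(b) Let $A=A^T$ and $B=I$, and let the splitting be Jacobi or Gauss–Seidel. The iteration is stable if $\iota^m\le1/\big(20\sqrt{4+\ln(n\kappa)}\,\big)$.*

PROOF. Suppose $Ju=zu$ with $u\ne0$ and $|z|\ge1$. By (2.4), $(zI-J_0)u=Hw$, where $w=(I-J_0)u\ne0$. Thus

$$w=\Phi Hw,\qquad\Phi=(I-J_0)(zI-J_0)^{-1},$$

and it suffices to show $\|\Phi H\|<1$ in some operator norm.

If $z=1$, then $\Phi=I$. Otherwise $s=1-1/z$ satisfies $\operatorname{Re}s>0$, $|s|\le2$ and $|1-s|\le1$. From $zI-S=z(sI+L)S$ and $T(s)\mathbf 1=\mathbf 1$, one checks that

$$\Phi=z^{-1}\big[I-T(s)+\mathbf 1\ell^T\big(sI+(1-s)T(s)\big)\big].$$

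As $\mathbf 1\ell^T$ is a projector, in either case and in every operator norm,

$$\|\Phi\|\le\|\mathbf 1\ell^T\|\,\big(3+2\sup_{\operatorname{Re}s>0}\|T(s)\|\big).\tag{2.7}$$

In the maximum norm the right side is at most $3+2C_n<n+16$, while $\|H\|\le\iota^m$. This proves (a).

For (b), let $\mu_j=v_j^2/\|v\|_2^2$, $\ \nu=4+\ln(n\kappa)$ and $\epsilon=1/(20\sqrt\nu)$. Lemma 2.4 applies to $\mu$. The vector $g=V^{-1}\ell$ has unit norm in the dual of the $p$-norm, so $\sum_j\ell_j^2/\mu_j=\|g\|_2^2\|v\|_2^2\le n$. By the Jensen and Cauchy–Schwarz inequalities,

$$|\ell^Tu|^{\nu/2}\le\sum_j\ell_j|u_j|^{\nu/2}\le\sqrt n\,\|u\|_{\nu,\mu}^{\nu/2}.$$

So (2.7) gives $\|\Phi\|_{\nu,\mu}\le n^{1/\nu}(3+2\sqrt{\nu/3})\le2.7\,n^{1/\nu}\sqrt\nu$.

In reduced form, $\mu^TA=\mu^T$, $\ 0\le M^{-1}\le S$ and $0\le N\le D-A$. Hence

$$\mu^TM^{-1}\le\mu^T,\qquad\mu^TNM^{-1}\le\mu^T,\qquad\mu^TN\le\kappa\mu^T.$$

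Writing $H=M^{-1}(NM^{-1})^{m-1}N$, we get $\mu^TH\le\kappa\mu^T$. Together with $H\mathbf 1\le\epsilon\mathbf 1$, Hölder's inequality gives $\|H\|_{\nu,\mu}\le\kappa^{1/\nu}\epsilon^{1-1/\nu}$. Since $(n\kappa)^{1/\nu}\le e$ and $\epsilon^{-1/\nu}\le40^{1/4}$,

$$\|\Phi H\|_{\nu,\mu}\le2.7\,e\,40^{1/4}/20<1.\qquad\square$$

For $p=2$ the symmetric case needs no such condition. This follows from a standard descent argument applied to a functional of Auchmuty [2], and we record it for comparison.

PROPOSITION 2.6. *Let $A=A^T$, $B=I$, $p=2$, $x_0>0$ and $\|x_0\|_2=1$. With at least one Jacobi or Gauss–Seidel sweep per step, $x_k\to v$.*

PROOF. We use the original variables. Both splittings satisfy $\eta:=\|G\|_A<1$ in the energy norm. Put $E(y)=\frac12y^TAy-\|y\|_2$. The quadratic $\frac12y^TAy-x_k^Ty$ majorizes $E$ and equals it at $y_k$. Therefore

$$E(y_{k+1})\le E(y_k)-\tfrac12(1-\eta^2)\,r_k^TA^{-1}r_k.$$

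As $E$ is bounded below, $r_k=x_k-\sigma_kAx_k\to0$. Every limit point of $x_k$ is then a nonnegative unit eigenvector, and so equals $v$. □

## 3 Asymptotic analysis of the number of sweeps.

We now show that both parts of Theorem 2.5 give the right number of sweeps. The mechanism is a wave that travels around a cycle, or along a path, with little damping. The normalization samples the wave at one node, and the uneven inner error $h$ feeds it back in phase.

In this section $B=I$ and $0<\iota<1$ is fixed. Constants in $O(\cdot)$ and $\asymp$ may depend on $\iota$ and $p$, but not on $m$ or $n$. By (2.4), every zero with $|z|>1$ of

$$\Delta(z)=\frac{\det(zI-J)}{\det(zI-P)}=\frac z{z-1}-\ell^T(zI-P)^{-1}h\tag{3.1}$$

is an eigenvalue of $J$.

Let $\epsilon=\min\{\epsilon_0,\iota^m\}$, where $\epsilon_0<1$ is an absolute constant fixed below. Define

$$\chi(\theta)=\frac{2+\sin\theta}3,\qquad\alpha(\theta)=(\epsilon\chi(\theta))^{1/m},\qquad\tau(\theta)=\frac{\alpha(\theta)}{1-\alpha(\theta)}.$$

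Then $\epsilon_0\iota/3\le\alpha\le\iota$, so $\tau\asymp1$. Put $\theta_0=0$ and $\theta_{j+1}=\theta_j+\omega/\tau(\theta_j)$. By continuity we can choose $\omega\asymp1/n$ so that $\theta_n=2\pi$. The sequences $\alpha_j=\alpha(\theta_j)$ and $\tau_j=\tau(\theta_j)$ then have period $n$. The *cycle* is the reduced problem

$$(Lu)_j=\tau_j(u_j-u_{j+1}),\qquad j\in\mathbb Z/n\mathbb Z.$$

Its Jacobi matrix is given by $(Gu)_j=\alpha_ju_{j+1}$. We look for zeros of $\Delta$ of the form

$$z=1+i\omega+\epsilon\omega(\zeta-4i)/6,\qquad|\zeta-1|\le\tfrac12.\tag{3.2}$$

For such $z$ we have $|z|\ge1+\delta$, where $\delta=\epsilon\omega/12$. Hence $\|(zI-P)^{-1}\|\le1/\delta$ for every stochastic $P$.

LEMMA 3.1. *There are $\epsilon_0$ and $C=C(\iota)$ such that, for $n\ge C/\epsilon$, the cycle with $m$ Jacobi sweeps and $\ell=e_0$ satisfies*

$$|i\omega\Delta(z)-(1-1/\zeta)|\le1/6$$

*throughout (3.2).*

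PROOF. Let $U$ be a trigonometric polynomial of degree at most 2 with bounded coefficients, and write $[U]=(U(\theta_j))_j$. Taylor's formula gives $L[U]=-\omega[U']+O(\omega^2)$. Using $I-S=SL$ twice, we obtain $(I-S)[U]=-\omega[U']+O(\omega^2)$.

Next, $(Hu)_j=h_ju_{j+m}$ with $h_j=\alpha_j\cdots\alpha_{j+m-1}$. The number $h_j/\epsilon$ is a geometric mean of values of $\chi$, each within $O(m\omega)$ of $\chi(\theta_j)$. Since $m\epsilon=O(1)$, we have $H[U]=\epsilon[\chi U]+O(\omega)$. In particular $h=\epsilon[\chi]+O(\omega)$.

Put $\eta=(\zeta-4i)/6$. From $I-P=(I-H)(I-S)$ we get

$$(zI-P)[U]=\omega\big[(i+\epsilon\eta)U-(1-\epsilon\chi)U'\big]+O(\omega^2).$$

Take $U=ce^{i\theta}+\epsilon W$ with $c=-i/\zeta$, where $W$ solves

$$iW-W'=\chi-c(\eta+i\chi)e^{i\theta}.$$

The coefficient of $e^{i\theta}$ on the right is $1/(6i)-c\zeta/6=0$. So there is a solution $W$ of degree at most 2, with coefficients bounded by an absolute constant. Substitution gives

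$$(zI-P)[U]=\omega h+\omega\epsilon^2[\eta W+\chi W']+O(\omega^2).$$

Apply $(zI-P)^{-1}$ and take the entry with index 0. With an absolute constant $C_1$,

$$|\omega\,e_0^T(zI-P)^{-1}h-c|\le C_1\epsilon+O(\omega/\epsilon).$$

Also $\omega z/(z-1)=z/(i+\epsilon\eta)$ differs from $-i$ by at most an absolute multiple of $\epsilon+\omega$. Insert these estimates into (3.1). Choosing first $\epsilon_0$ small and then $C$ large proves the lemma. □

On the circle $|\zeta-1|=\frac12$ we have $|1-1/\zeta|\ge\frac13$. By Rouché's theorem, any problem for which the error in Lemma 3.1 is less than $\frac13$ is unstable.

THEOREM 3.2. *Fix $\iota\in(0,1)$, $1\le p\le\infty$, and either the Jacobi or the Gauss–Seidel splitting. There is a constant $C$ such that the following hold for every $m\ge1$.*

*(a) For each $n\ge C\iota^{-m}$, some irreducible nonsingular M-matrix of order $n$ satisfies (2.3) and makes the iteration with $m$ sweeps unstable.*

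*(b) If $p\ne2$ and $\ln n\ge Cm^2\iota^{-2m}$, the matrix can be taken symmetric, with $\kappa\le1/(1-\iota)$.*

PROOF. (a) For Jacobi, the cycle is unstable when $\ell=e_0$.

For Gauss–Seidel, insert a node $n$ between the nodes $n-1$ and $0$, with $(Lu)_n=Q(u_n-u_0)$. This raises the order by one, and (2.3) still holds. A sweep in the order $0,\dots,n$ performs Jacobi updates at the first $n$ nodes. As $Q\to\infty$, its last update becomes a copy of the new value at node 0. So $J$ has a limit, which leaves the subspace $u_n=u_0$ invariant and acts there as the Jacobian for the cycle with Jacobi sweeps. Hence the problem is unstable for large $Q$.

In both cases take $A=V(I+L)V^{-1}$, with $v$ proportional to $(1,t,\dots,t)^T$. If $p=\infty$, then $\ell=e_0$ for every $t<1$. If $p<\infty$, then $\ell\to e_0$ as $t\to0$, and instability persists for small $t$.

(b) Take a cycle of length $\asymp1/\epsilon$ to which Lemma 3.1 applies, with $\omega\le1$. Then $\delta\asymp\iota^{2m}$. Put $k_0=\lceil8/\delta\rceil$, and unroll the cycle into a path with nodes $0,\dots,mk_0$:

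$$(L_\beta u)_j=(1-\beta)\tau_j(u_j-u_{j+1})+\beta\tau_j(u_j-u_{j-1}).$$

Terms that refer to a missing node are omitted. For $0\le\beta<1$ the diagonal entries of $I+L_\beta$ are at most $1+\tau_j$. So for both splittings $\|G\|\le\epsilon^{1/m}\le\iota$, $\ 0\le h\le\epsilon\mathbf 1$, and $\kappa\le1/(1-\iota)$. We make three changes to $\omega\Delta$ and bound each by $1/20$.

First let $\beta=0$ and $\ell=e_0$. The two splittings then coincide, and $P$ moves at most $m$ nodes forward. So the numbers $e_0^TP^kh\in[0,\epsilon]$ agree with those of the cycle for $k<k_0$. Expanding (3.1) in powers of $1/z$, we see that $\omega\Delta$ differs from its value for the cycle by at most

$$\omega\epsilon(1+\delta)^{-k_0}/\delta\le12\cdot2^{-8}<1/20.$$

Second, let $\beta>0$. Since $\|M^{-1}\|\le1$ and $\|S\|=1$, the matrices $G$ and $S$ change by $O(\beta)$. So does $H$, because $m\iota^{m-1}=O(1)$. Therefore $\Delta$ changes by $O(\beta/\delta^2)$. We fix $\beta\asymp\delta^2$ so that $\omega\Delta$ changes by at most $1/20$.

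Third, replacing $e_0$ by $\ell$ changes $\omega\Delta$ by at most $12\|\ell-e_0\|_1$. Since $\frac16+\frac3{20}<\frac13$, the path is unstable whenever $\|\ell-e_0\|_1\le1/240$.

It remains to realize this problem with a symmetric matrix. The weights

$$\mu_j=\frac{\tau_0}{\tau_j}\Big(\frac{1-\beta}\beta\Big)^j$$

satisfy $\mu_j(L_\beta)_{jk}=\mu_k(L_\beta)_{kj}$. Replace node $j$ by a layer of $n_j$ nodes, and number the nodes layer by layer. Define $L$ as follows. Its diagonal entries in layer $j$ are $(L_\beta)_{jj}$. Its entries from layer $j$ to layer $k=j\pm1$ all equal $(L_\beta)_{jk}/n_k$. All other entries vanish.

Let $v$ be proportional to $\sqrt{\mu_j/n_j}$ on layer $j$. Then $A=V(I+L)V^{-1}$ is a symmetric irreducible nonsingular M-matrix. On vectors that are constant on layers, $L$ and its triangular parts act as those of $L_\beta$, and $\ell$ acts through its layer sums. Hence (2.3) and the bound on $\kappa$ carry over, and so does every eigenvalue of the Jacobian of the path formed with these sums.

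For finite $p$ the layer sums are proportional to $n_j^{1-p/2}\mu_j^{p/2}$. If $p<2$, take $n_0\ge Q$ and $n_j=1$ for $j\ge1$. If $p>2$, take $n_0=1$ and $n_j\ge Q$ for $j\geq1$. In both cases the ratio of the $j$th sum to the zeroth is at most $\mu_j^{p/2}Q^{-|1-p/2|}$. If $p=\infty$, the second choice gives $\ell=e_0$ once $Q>\max\mu_j$.

The condition on $\ell$ is therefore met with

$$\ln Q=O\big(mk_0\ln(1/\beta)\big)=O(m^2\iota^{-2m}),$$

and every order $n\ge(mk_0+1)Q$ can be realized. □

Theorems 2.5 and 3.2 together give the main result.

COROLLARY 3.3. *Fix $\iota$, $p$, and the Jacobi or Gauss–Seidel splitting. Let $m(n)$ be the least integer such that every number $m\ge m(n)$ of sweeps is stable for all problems of order $n$ satisfying (2.3). Then, as $n\to\infty$,*

$$m(n)=\frac{\ln n}{\ln(1/\iota)}+O(1).$$

*If $p\ne2$ and only problems with $A=A^T$, $B=I$ and $\kappa\le n$ are admitted, then*

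$$m(n)=\Big(\frac12+o(1)\Big)\frac{\ln\ln n}{\ln(1/\iota)}.$$

REMARK 3.1. For Jacobi sweeps and $p=\infty$, instability implies that $x_k\not\to v$ for almost every $x_0$ in the positive orthant.

To see this, note that $x_k\to v$ forces $y_k$ to tend to the fixed point. Near that point, two orbits whose initial difference lies in the unstable subspace of $J$ separate geometrically. By Fubini's theorem, the points whose orbits stay nearby form a null set. Since $y_1=Kx_0$ with $K$ nonsingular, it remains to show that preimages of null sets under the outer step are null.

On the cone where the maximum is attained only at index $j$, the outer step is rational. Its Jacobian at $ty$ is $H+K(I-ye_j^T/y_j)/\sigma(ty)$. The coefficient of $t^{1-n}$ in the determinant is a nonzero multiple of $e_j^TK^{-1}Hy$. Now $K^{-1}H=(NM^{-1})^mA(I-H)^{-1}$ has no zero row, because $A$ is irreducible. So the determinant does not vanish identically, as required.

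REMARK 3.2. The tolerance in Theorem 2.3 has the right dependence on $n$ up to a logarithm. Take the cycle with $\iota=\frac12$, $p=\infty$ and $m=\log_2n-O(1)$ Jacobi sweeps. In reduced form $q_k=-DHD^{-1}r_k$ with $I\le D\le2I$, so (2.1) holds with $\epsilon=O(1/n)$. From any positive $x_0$, an admissible first solve can place $y_1$ outside the null set of Remark 3.1. That run does not converge to $v$.

On the other hand, an eigenvector $u$ of $L$ with eigenvalue $s\ne0$ satisfies $\sum u_j/\tau_j=0$. Hence

$$\operatorname{Re}s\sum_j|u_j|^2/\tau_j=\tfrac12\sum_j|u_j-u_{j+1}|^2\ge cn^{-2}\sum_j|u_j|^2/\tau_j.$$

Thus $1-\rho$ is at least of order $n^{-2}$, and Theorem 2.3 allows a tolerance of order $1/(R^2n\ln n)$ on these matrices.

## 4 Examples.

Both examples use $B=I$, the normalization $p=\infty$ of [7], and one sweep per step. They can be checked by hand.

EXAMPLE 4.1. Let

$$A=\begin{pmatrix}90&-243&0\\-3&90&-36\\0&-2&10\end{pmatrix},\qquad\lambda_1=9,\qquad v=\big(1,\tfrac13,\tfrac23\big)^T.$$

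The other eigenvalues are $(181\pm\sqrt{2881})/2$, so exact inverse iteration has rate $\rho\approx0.14$. The Gauss–Seidel matrix has spectral radius $0.17$. Both iterations are thus fast on their own. For their combination, (2.4) gives

$$J=\begin{pmatrix}0&0.9&0\\-0.1&0.19&0.8\\-0.91&0.019&0.98\end{pmatrix},$$

with characteristic polynomial $z^3-1.17z^2+0.261z+0.567$. This polynomial changes sign on $(-0.567,0)$, so the product of its other two roots exceeds 1. They have modulus about $1.056$.

For Jacobi the polynomial is $z^3-z^2+0.01z+0.648$, and the same test on $(-0.648,0)$ shows instability. For both splittings $\|G\|_v=0.9$, which is the quantity that enters our theorems.

EXAMPLE 4.2. Consider a tree whose root has 81 children, each carrying 18 leaves, and number its 1540 nodes level by level. Let $A$ be the symmetric matrix with diagonal entries $90,90,10$ on the three levels, entries $-3$ on the edges at the root, and entries $-2$ on the other edges.

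On vectors that are constant on levels, $A$ acts as the matrix of Example 4.1. Hence $A$ is a positive definite M-matrix, and both splittings are unstable. By Remark 3.1, the iteration with one Jacobi sweep fails to converge to $v$ from almost every positive start. By Proposition 2.6, it converges from every positive start once the normalization is changed to the 2-norm.

## 5 Concluding remarks.

For M-matrices with positive diagonal $B$, and with inner accuracy measured in the weighted norm, the accuracy that guarantees stability can be chosen independently of the spectral gap. It cannot be chosen independently of the order, except for symmetric problems normalized in the 2-norm. In practice, this favors the 2-norm for symmetric problems. For nonsymmetric problems no $p$-norm improves the worst case. Our unstable matrices are specially constructed, and they do not contradict the good behavior observed in [7].

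The sharp counts in Corollary 3.3 concern local stability. Theorem 2.3 covers every normalized positive start, but its tolerance depends on $R$, and we do not know whether this dependence can be removed. We also do not know whether $\Lambda=O(n)$, which would remove the logarithm in Remark 3.2. Nondiagonal nonnegative matrices $B$ are not covered by our analysis.
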